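# Sharp Thresholds for Sparse Recovery via ℓ_q-minimization with Gaussian Matrices and Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine to leading order how many Gaussian measurements global $\ell_q$-minimization needs to recover $s$-sparse vectors in $\mathbb R^N$, when $0<q\le1$ is fixed, $s\to\infty$, and $s/N\to0$. The recovery of all sparse vectors and the recovery of a prescribed one each undergo a sharp transition at an explicit multiple of $s\ln(N/s)$. At $q=1$ the multiples are the constants $2e$ and $2$ of Donoho and Tanner. For a prescribed vector of norm $O(\sqrt s)$, we also find the threshold of every fixed concave penalty that satisfies a mild condition at the origin. The formulas arise because, on data independent of the matrix, a damped matching pursuit attains the minimum of these nonconvex problems up to a factor arbitrarily close to one.

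## 1 Introduction

This paper concerns the number $m$ of linear measurements $\mathbf y=A\mathbf x$ needed to recover an $s$-sparse vector $\mathbf x\in\mathbb R^N$ by solving
$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\qquad\text{subject to}\quad A\mathbf z=\mathbf y,\tag{P$_q$}$$
where $0<q\le1$. We say that $\mathbf x$ is *recovered* if it is the unique global minimizer.

Foucart and Lai [8] proved that every $s$-sparse vector is stably recovered when $\gamma_{2t}-1<4(\sqrt2-1)(t/s)^{1/q-1/2}$ for some $t\ge s$. Here $\gamma_{2t}$ is the ratio of the extreme values of $\|A\mathbf z\|_2^2$ over $2t$-sparse unit vectors. This condition weakens as $q$ decreases, and their experiments with Gaussian matrices favored $q<1$. One would like to know how many measurements are really saved.

For $q=1$, Donoho and Tanner [6] counted faces of random polytopes. Under strong undersampling, they obtained $2s\ln(N/s)$ measurements for a prescribed vector and $2e\,s\ln(N/s)$ for all vectors. The second number comes from an expected face count, so it is a sufficient one. Isometry conditions give much larger numbers [1].

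For $q<1$, convex geometry is no longer available. Chartrand and Staneva [3] showed that the coefficient of $s\ln(N/s)$ can be taken of order $q$, and Foucart, Pajor, Rauhut, and Ullrich [9] showed that this order is necessary. Wang, Xu, and Tang [16] and Stojnic [14] bounded the thresholds, and sharp values are found in [16] when $m/N\to1$. Predictions based on the replica method appear in [18]. To our knowledge, no sharp threshold at sublinear sparsity was known for any $q<1$.

We find these thresholds. Throughout, $A$ has independent $\mathcal N(0,1/m)$ entries, and as $N\to\infty$,
$$s\to\infty,\qquad L:=\ln(N/s)\to\infty,\qquad \frac{m}{sL}\to c\in(0,\infty).\tag{1}$$
In particular $s=o(m)$ and $m=o(N)$. *With high probability* means with probability tending to one.

Section 2 states the thresholds for (P$_q$). Section 3 gives the threshold of a prescribed vector for a general concave penalty, and proves the inequality behind all our recovery statements. Section 4 constructs the solutions that defeat $\mathbf x$ below the thresholds. Section 5 gives numerical values.

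Several tools are borrowed. The construction in Section 4 is a matching pursuit [13], close to the successive encoder of [15], and it relies on an estimate of Gluskin's type [12]. Taking a union bound at every depth of a chain is familiar from the generalized random energy model [5]. Second moments for sparse Gaussian regression were studied in [11], and their combination with concentration goes back to [10]. The main new point is that no solution of the linear system does appreciably better than the pursuit.

## 2 Exact thresholds for ℓ_q-minimization

Set $D(y):=y-1-\ln y$, and let $\lambda(c)$ be the solution in $(0,1)$ of $D(\lambda)=2/c$. With $0^0=1$, define
$$c_W(q):=\frac{8}{(2-q)^2}\left(\frac{q\,(1-q)^{1-q}}{2}\right)^{2/(2-q)},\tag{2}$$
$$\mu_q(c):=\frac1{\sqrt{\lambda(c)}}\left(\frac{c_W(q)}{c}\right)^{1/q-1/2}.\tag{3}$$
The function $\mu_q$ decreases continuously from $\infty$ to $0$. We define $c_S(q)$ by $\mu_q(c_S(q))=1$.

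As usual, $\mathbf v_S$ is the restriction of $\mathbf v$ to an index set $S$, and $\overline S$ is the complement of $S$. We write $\sigma_s(\mathbf x)_q$ for the $\ell_q$-distance from $\mathbf x$ to the $s$-sparse vectors.

**Theorem 2.1** *Fix $0<q\le1$ and assume (1). Then, in probability,*
$$\sup\left\{\frac{\|\mathbf v_S\|_q}{\|\mathbf v_{\overline S}\|_q}:\ \mathbf v\in\ker A\setminus\{0\},\ |S|\le s\right\}\longrightarrow\mu_q(c).$$
*If $c<c_S(q)$, then with high probability some $s$-sparse vector is not recovered by* (P$_q$).

*If $c>c_S(q)$, then with high probability every $s$-sparse vector is recovered. Moreover, whenever $\|A\mathbf x-\mathbf y\|_2\le\vartheta$, every minimizer $\mathbf x^*$ of $\|\mathbf z\|_q$ subject to $\|A\mathbf z-\mathbf y\|_2\le\vartheta$ satisfies*
$$\|\mathbf x-\mathbf x^*\|_2+\frac{\|\mathbf x-\mathbf x^*\|_q}{s^{1/q-1/2}}\le C\left(\frac{\sigma_s(\mathbf x)_q}{s^{1/q-1/2}}+\vartheta\right),\tag{4}$$
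*where $C$ depends only on $q$ and $c$.*

When $q<1$, the threshold of a prescribed vector depends on the sizes of its entries. It does so through
$$s_q(\mathbf x):=\sup_{\mathbf v\ne0}\left(\frac{(\|\mathbf x\|_q^q-\|\mathbf x-\mathbf v\|_q^q)_+}{\|\mathbf v\|_2^q}\right)^{2/(2-q)}.$$
Hölder's inequality gives $s_q(\mathbf x)\le s$ for $s$-sparse $\mathbf x$. The choice $\mathbf v=\mathbf x$ gives equality when $\mathbf x$ has $s$ nonzero entries of equal magnitude.

**Theorem 2.2** *Fix $0<q\le1$ and assume (1). Let $\mathbf x=\mathbf x_N$ be deterministic, nonzero, and $s$-sparse, with $s_q(\mathbf x)/s\to\sigma$. With high probability, $\mathbf x$ is recovered by* (P$_q$) *if $c>\sigma\,c_W(q)$, and it is not recovered if $c<\sigma\,c_W(q)$.*

The two ends of the range of $q$ deserve separate mention. At $q=1$ we have $c_W=2$. The equation $\mu_1(c)=1$ then says that $\lambda=2/c=D(\lambda)$, that is, $\lambda=1/e$. The sufficient number of [6] is therefore also necessary.

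**Corollary 2.1** *Under (1), the threshold for the recovery of all $s$-sparse vectors by $\ell_1$-minimization is $c_S(1)=2e$.*

As $q\to0$, (2) gives $c_W(q)\sim q$. The ratio $u=c_W/c_S\in(0,1)$ solves $2u/c_W=D(u^{2/q-1})$. After multiplication by $q/2$, the limiting equation is $u=-\ln u$.

**Corollary 2.2** *As $q\to0$, one has $c_W(q)\sim q$ and $c_S(q)\sim q/\Omega\approx1.763\,q$, where $\Omega e^\Omega=1$.*

Here is an informal account of (2). For any residual $\mathbf r$, some column of $A$ has inner product about $\tau\|\mathbf r\|_2$ with it, where $\tau=\sqrt{2L/m}$. Subtracting this column with coefficient $\xi\tau\|\mathbf r\|_2$ shortens the residual by a fraction $\tau^2(\xi-\xi^2/2)$. We repeat this step, add up the $q$-th powers of the coefficients, and optimize over $\xi$. The result is a representation of $\mathbf r$ with cost $(m/(c_WL))^{1-q/2}\|\mathbf r\|_2^q$. The factor $\lambda(c)$ in (3) accounts for the worst support. What has to be proved is that a coordinated choice of many columns cannot do better.

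## 3 Recovery via concave penalties

A *penalty* is a continuous, concave, nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f\not\equiv0$, such that for some $C,p>0$,
$$f(\theta w)\le C\theta^pf(w),\qquad 0<\theta,w\le1.\tag{5}$$
Condition (5) holds for $w^q$, and it holds whenever the slope at the origin is finite. Thus it covers the function $(w+\epsilon)^q-\epsilon^q$ used in [8], the logarithmic penalty of [2], and the SCAD and MCP penalties of [7, 17]. We put $\Phi(\mathbf z):=\sum_if(|z_i|)$ and consider
$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \Phi(\mathbf z)\qquad\text{subject to}\quad A\mathbf z=\mathbf y.\tag{P$_f$}$$
This problem is governed by the transforms
$$H(r):=\inf_{0<\xi<2}\frac{f(\xi r)}{\xi-\xi^2/2},\qquad V(u):=\int_0^uH(r)\,\frac{dr}r.\tag{6}$$

**Lemma 3.1** *The function $H$ is nondecreasing, $H(r)/r$ is nonincreasing, and $f\le H\le2f$. The function $V$ is finite, increasing, and concave, with $V\ge f$. For each $u_0\ge1$ there is $C'$ such that*
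$$V(\theta u)\le C'\theta^pV(u),\qquad0<\theta\le1,\quad u\le u_0.\tag{7}$$

**Proof.** The monotonicity statements follow from those of $f(w)$ and $f(w)/w$. The infimum may be restricted to $\xi\le1$. There $f(\xi r)\ge\xi f(r)$, so $H\ge f$, while $\xi=1$ gives $H\le2f$. Hence $V$ is finite by (5), it is concave, and $V(u)\ge uV'(u)\ge f(u)$.

Since $f(\theta w)\le wf(\theta)$ for $w\ge1$, (5) extends to $w\le u_0$ with constant $Cu_0$. It then passes to $H$ and $V$. ■

Define the effective sparsity
$$s_f(\mathbf x):=\inf\left\{t>0:\ \Phi(\mathbf x)-\Phi(\mathbf x-\mathbf v)\le t\,V\big(\|\mathbf v\|_2/\sqrt t\big)\ \text{ for all }\mathbf v\right\}.\tag{8}$$
The condition is monotone in $t$, since the concavity of $V$ gives
$$t\,V(R/\sqrt t)\ge\sqrt{t/t'}\cdot t'\,V(R/\sqrt{t'}),\qquad t\ge t'.\tag{9}$$

**Theorem 3.1** *Fix a penalty $f$ and assume (1). Let $\mathbf x=\mathbf x_N$ be deterministic, nonzero, and $s$-sparse, with $\|\mathbf x\|_2=O(\sqrt s)$ and $s_f(\mathbf x)/s\to\sigma$. With high probability, $\mathbf x$ is recovered by* (P$_f$) *if $c>2\sigma$, and it is not recovered if $c<2\sigma$.*

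The threshold is thus $2s_f(\mathbf x)\ln(N/s)$. Subadditivity and Jensen's inequality give $\Phi(\mathbf x)-\Phi(\mathbf x-\mathbf v)\le sf(\|\mathbf v\|_2/\sqrt s)$, so that $s_f(\mathbf x)\le s$. In this regime, no penalty is worse than the $\ell_1$-norm at leading order.

For $f(w)=w^q$, the optimal $\xi$ in (6) is $2(1-q)/(2-q)$, understood as a limit when $q=1$. This gives $V(u)=(2/c_W(q))^{1-q/2}u^q$ and $2s_f=c_W(q)\,s_q$. By homogeneity, Theorem 2.2 is a special case of Theorem 3.1.

From now on we write
$$\tau:=\sqrt{2L/m},\qquad W(R):=\tau^{-2}V(\tau R),\qquad\psi(r):=rW'(r)=\tau^{-2}H(\tau r).$$
Note that $s\tau^2\to2/c$ and that
$$\psi(r)\,(\xi-\xi^2/2)\le\tau^{-2}f(\xi\tau r),\qquad\xi\ge0.\tag{10}$$
The recovery statements rest on the following inequality.

**Theorem 3.2** *Assume (1). Either let $S$ be one prescribed set with $|S|\le s$ and put $\Lambda=1$, or let $S$ range over all sets with $|S|\le s$ and put $\Lambda=\lambda(c)$. Fix $0<\varepsilon<\sqrt\Lambda$. With high probability, for all such $S$, all $\mathbf v\in\mathbb R^N$, and all penalties $f$,*
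$$(1+\varepsilon)\,\Phi(\mathbf v_{\overline S})\ \ge\ W\big((\sqrt\Lambda-\varepsilon)\|\mathbf v_S\|_2\big)-W\big(\|A\mathbf v\|_2+\varepsilon\|\mathbf v_S\|_2\big).\tag{11}$$

We first isolate a geometric estimate. For linearly independent $\mathbf r,\mathbf g\in\mathbb R^m$, set
$$\Gamma(\mathbf r,\mathbf g):=D(\|\mathbf g\|_2^2)-\ln\sin^2\angle(\mathbf r,\mathbf g).$$
This measures how unlikely the length and the angle of $\mathbf g$ are for a Gaussian vector.

**Lemma 3.2** *Let $\omega\ge0$, $\rho=\|\mathbf r\|_2$, $\rho'=\|\mathbf r+\omega\rho\,\mathbf g\|_2$, and $\Gamma=\Gamma(\mathbf r,\mathbf g)$. Then $\ln(\rho/\rho')\le\Gamma/2$. If $2\omega\sqrt\Gamma<1$, then, with $\omega'=\omega/(1+\omega)$,*
$$\ln(\rho/\rho')\le\frac{(1+\omega)^2}{1-2\omega\sqrt\Gamma}\,\Big(\omega'\sqrt\Gamma-\frac{\omega'^2}2\Big)_+.$$

**Proof.** The first bound follows from $\rho'\ge\rho\sin\angle(\mathbf r,\mathbf g)$.

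For the second, let $\alpha=-\langle\mathbf r,\mathbf g\rangle/\rho$. Then $\Gamma=\alpha^2+D(\|\mathbf g\|_2^2-\alpha^2)\ge\alpha^2$. Also $1-\|\mathbf g\|_2^2\le\sqrt{2\Gamma}$, because $D(1-y)\ge y^2/2$ on $[0,1)$. Therefore
$$u:=1-(\rho'/\rho)^2=2\omega\alpha-\omega^2\|\mathbf g\|_2^2$$
satisfies both $u\le2\omega\sqrt\Gamma$ and
$$u/2\le(1+\omega)\,\omega\sqrt\Gamma-\omega^2/2=(1+\omega)^2\big(\omega'\sqrt\Gamma-\omega'^2/2\big).$$
It remains to use $-\ln(1-u)\le u/(1-u)$. ■

**Proof of Theorem 3.2.** We use three standard facts. Let $\mathbf g\sim\mathcal N(0,I_m/m)$ and $u\ge0$.

- Chernoff's bound gives $\mathbb P(D(\|\mathbf g\|_2^2)\ge u)\le2e^{-mu/2}$.
- For fixed $\mathbf r\neq0$, the variable $\sin^2\angle(\mathbf r,\mathbf g)$ is independent of $\|\mathbf g\|_2$ and has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Hence it is at most $e^{-u}$ with probability at most $e^{-(m-1)u/2}$.
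- A fixed submatrix of $A$ with $n$ columns has operator norm above $1+\sqrt{n/m}+u$ with probability at most $e^{-mu^2/2}$, see [4].

We also note that $\ln\binom Nn\le\frac m2(n\tau^2+o(1))$ when $n$ is of the order of $s$.

**Step 1: Parameters and small entries.** Put
$$\eta=\varepsilon/3,\qquad\delta=\eta^3/10,\qquad T=(2/\delta)\ln(1/\eta),\qquad h=D(\Lambda).$$
For $0<d<1$, let $\Lambda_d\in(0,1)$ solve $D(\Lambda_d)=h+2d$. Fix $d$ so small that $(1-\eta)\sqrt{\Lambda_d}\ge\sqrt\Lambda-\varepsilon$, and that the second bound of Lemma 3.2 applies with a prefactor at most $1+\eta$ whenever $\omega\le3\sqrt d$ and $\Gamma\le h+T+3$. Set
$$k=\lceil d/\tau^2\rceil,\qquad B=\lceil T/d\rceil.$$
Thus $B$ is a constant and $k\tau^2\to d$.

Since $s+(B+1)k=O(\tau^{-2})$, we can also fix $\zeta\in(0,\delta]$ with the following property for large $N$. Any vector with at most $s+(B+1)k$ nonzero entries, each of magnitude at most $\zeta\tau$, has $\ell_1$-norm at most $\eta/(2\tau)$ and $\ell_2$-norm at most $\eta$.

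Let $n=\lceil4/(\eta\tau)^2\rceil$. By a union bound, with high probability every submatrix with $n$ columns has norm at most $2+\tau\sqrt n\le(1+\eta)\tau\sqrt n$. Splitting a vector $\mathbf u$ into groups of $n$ entries in decreasing order of magnitude gives $\|A\mathbf u\|_2\le(1+\eta)\tau(\|\mathbf u\|_1+n\|\mathbf u\|_\infty)$. In particular,
$$\|A\mathbf u\|_2\le(1+\eta)\tau\|\mathbf u\|_1+\eta\qquad\text{whenever }\|\mathbf u\|_\infty\le\delta\tau.\tag{12}$$

**Step 2: A union bound at every depth.** For $0\le b\le B$, call $(\mathbf u_0,\dots,\mathbf u_b)$ a *chain* if:

- the vectors have disjoint supports, $\ell_2$-norms at most one, and entries in $\zeta\tau\mathbb Z$;
- $\mathbf u_0\ne0$ is supported on an allowed set $S$ together with $k$ further indices;
- $\mathbf u_1,\dots,\mathbf u_b$ are $k$-sparse.

Once the supports are chosen, the entries form an integer vector whose dimension and $\ell_1$-norm are $O(s)$. There are $e^{O(s)}=e^{o(m)}$ such vectors. The number of chains of depth $b$ is therefore at most
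$$\exp\Big(\frac m2\big(h+(b+1)d+o(1)\big)\Big).$$

For a given chain, put
$$\mathbf r_i=A(\mathbf u_0+\dots+\mathbf u_i),\qquad\rho_i=\|\mathbf r_i\|_2,\qquad Y=\rho_0^2/\|\mathbf u_0\|_2^2.$$
Let $\Gamma_i=\Gamma(\mathbf r_{i-1},A\mathbf u_i/\|\mathbf u_i\|_2)$, with $\Gamma_i=0$ if $\mathbf u_i=0$. These quantities are defined almost surely.

Because the supports are disjoint, $D(Y)+\sum_{i\le b}\Gamma_i$ is a sum of at most $2B+1$ independent variables with tails bounded by $2e^{-(m-1)u/2}$. It exceeds a fixed $u$ with probability at most $e^{-mu/2+o(m)}$. So with high probability, every chain of every depth $b\le B$ satisfies
$$D(Y)+\sum_{i=1}^b\Gamma_i\le h+(b+2)d.$$

Assume that this and (12) hold. The rest of the proof is deterministic. We get $\Gamma_i\le h+T+3$ and $Y\ge\Lambda_d$, hence $D(\Lambda_d)-D(Y)\le\ln(Y/\Lambda_d)$. With $\rho_*:=\sqrt{\Lambda_d}\,\|\mathbf u_0\|_2\le\rho_0$, it follows that
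$$\sum_{i=1}^b(\Gamma_i-k\tau^2)\le2\ln(\rho_0/\rho_*).\tag{13}$$

**Step 3: Reduction to a chain.** Fix $f$, $S$, and $\mathbf v$. We may assume $\mathbf v_S\ne0$. Order the indices of $\overline S$ by decreasing $|v_i|$, and let $S_0,\dots,S_B$ be the first $B+1$ groups of $k$ indices. Let $\mathbf v'$ be the part of $\mathbf v_{\overline S}$ outside these groups.

Rescaling the argument of a penalty gives a penalty, so we may normalize $\|\mathbf v_{S\cup S_0}\|_2=1$. With $R=\|\mathbf v_S\|_2\le1$, the right side of (11) is the integral of $\psi(Ru)/u$ from $\varepsilon+\|A\mathbf v\|_2/R$ to $\sqrt\Lambda-\varepsilon$. Its positive part is nondecreasing in $R$. It therefore suffices to prove
$$W(\sqrt\Lambda-\varepsilon)-W(\|A\mathbf v\|_2+\varepsilon)\le(1+\varepsilon)\Phi(\mathbf v_{\overline S}).\tag{14}$$

If $\|\mathbf v'\|_\infty>\delta\tau$, this follows from
$$\Phi(\mathbf v_{\overline S})\ge Bk\,f(\delta\tau)\ge T\delta\,\tau^{-2}f(\tau)\ge\psi(1)\ln(1/\eta)\ge W(1)-W(\eta).$$

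Assume now that $\|\mathbf v'\|_\infty\le\delta\tau$. Round the entries of $\mathbf v_{S\cup S_0},\mathbf v_{S_1},\dots,\mathbf v_{S_B}$ toward zero to multiples of $\zeta\tau$. This produces a chain $(\mathbf u_0,\dots,\mathbf u_B)$ with $\|\mathbf u_0\|_2\ge1-\eta$, so that $\rho_*\ge\sqrt\Lambda-\varepsilon$. Applying (12) to $\mathbf v-\sum_b\mathbf u_b$ gives
$$\rho_B\le\|A\mathbf v\|_2+2\eta+(1+\eta)\tau\|\mathbf v'\|_1.$$
Concavity gives $\Phi(\mathbf v')\ge\|\mathbf v'\|_1f(\delta\tau)/(\delta\tau)$. Inequality (10) with $r=\eta$ and $\xi=\delta/\eta$ gives $W'(\eta)\le(1+\eta)f(\delta\tau)/(\delta\tau^2)$. Since $W$ is concave, we obtain
$$W(\rho_B)\le W(\|A\mathbf v\|_2+2\eta)+(1+\eta)^2\,\Phi(\mathbf v').\tag{15}$$

**Step 4: The effect of one group.** For $b\geq1$, let $w_b=\|\mathbf u_b\|_2/\sqrt k$. This sequence is nonincreasing, and $kf(w_b)\le\Phi(\mathbf v_{S_{b-1}})$.

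Put $\chi(w):=f(w)-wf'(w)/2$ and $\chi(0):=0$, where $f'$ is the right derivative. This is the intercept of the tangent at $w^2$ to the concave function $y\mapsto f(\sqrt y)$. Hence $\chi$ is nondecreasing, and
$$u\,f(w/\sqrt u)\le f(w)+(u-1)\chi(w),\qquad u>0.\tag{16}$$
The concavity and monotonicity of $f$ also give $f(w/2)\le\chi(w)\le f(w)$.

We introduce a potential and a nonincreasing sequence of weights:
$$\Psi(\rho):=\int_0^\rho\psi(\min\{r,\rho_*\})\,\frac{dr}r,\qquad\pi_b:=\min\Big\{\frac{\psi(\rho_*)}2,\ \frac{(1+\eta)\chi(w_b)}{\tau^2}\Big\}.$$
We claim that
$$\Psi(\rho_{b-1})-\Psi(\rho_b)\le(1+\eta)\,kf(w_b)+\pi_b(\Gamma_b-k\tau^2).\tag{17}$$
The right side is at least $\pi_b\Gamma_b\ge0$, so we may assume $\rho_b<\rho_{b-1}$. Write $\rho=\rho_{b-1}$ and $\psi_0=\psi(\min\{\rho,\rho_*\})$. The left side is at most $\psi_0\ln(\rho/\rho_b)$. If $\pi_b\ge\psi_0/2$, the first bound of Lemma 3.2 proves the claim.

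Otherwise $\pi_b=(1+\eta)\chi(w_b)/\tau^2$, and
$$f(w_b/2)\le\chi(w_b)<\tau^2\psi(\rho)/2\le f(\tau\rho).$$
Thus $w_b<2\tau\rho$, and $\omega:=\sqrt k\,w_b/\rho\le3\sqrt d$ for large $N$. The second bound of Lemma 3.2 now applies, and it forces $\Gamma_b>0$. We combine it with (10) at $\xi=\omega'/\sqrt{\Gamma_b}$. With $u=\Gamma_b/(k\tau^2)$, this yields
$$\psi_0\ln(\rho/\rho_b)\le(1+\eta)\frac{\Gamma_b}{\tau^2}\,f\Big(\frac{\omega\tau\rho}{\sqrt{\Gamma_b}}\Big)=(1+\eta)\,k\,u\,f(w_b/\sqrt u).$$
Now (16) gives (17).

**Step 5: Summation.** The weights $\pi_b$ are nonnegative and nonincreasing, and (13) holds at every depth. Summation by parts gives
$$\sum_{b=1}^B\pi_b(\Gamma_b-k\tau^2)\le\psi(\rho_*)\ln(\rho_0/\rho_*)=\Psi(\rho_0)-W(\rho_*).$$
We add the inequalities (17) and use $\Psi\le W$ to get
$$W(\rho_*)\le W(\rho_B)+(1+\eta)\sum_{b=0}^{B-1}\Phi(\mathbf v_{S_b}).$$
Together with (15) and $(1+\eta)^2\le1+\varepsilon$, this proves (14). ■

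We record a consequence for a fixed penalty, a prescribed set $S$, and fixed $\varepsilon,M>0$. Apply (11) with a much smaller parameter, and use (7), the concavity of $W$, and the monotonicity noted in Step 3. With high probability,
$$\Phi(\mathbf v_{\overline S})\ge(1-\varepsilon)W(R)\qquad\text{for all }\mathbf v\in\ker A\text{ and }0\le R\le\min\{\|\mathbf v_S\|_2,M\sqrt s\}.\tag{18}$$

**Proof of recovery in Theorem 3.1.** Let $c>2\sigma$, and let $S$ be the support of $\mathbf x$. By (8) and (9), there is $\varepsilon>0$ such that, for large $N$,
$$\Phi(\mathbf x)-\Phi(\mathbf x-\mathbf u)\le(1-2\varepsilon)W(\|\mathbf u\|_2)\qquad\text{for all }\mathbf u.$$
Let $\mathbf v\in\ker A\setminus\{0\}$. If $\mathbf v_S=0$, then clearly $\Phi(\mathbf x-\mathbf v)>\Phi(\mathbf x)$. Otherwise put $R=\min\{\|\mathbf v_S\|_2,\|\mathbf x\|_2\}>0$. Taking $\mathbf u=\mathbf v_S$ or $\mathbf u=\mathbf x$ gives $\Phi(\mathbf x)-\Phi(\mathbf x-\mathbf v_S)\le(1-2\varepsilon)W(R)$. By (18),
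$$\Phi(\mathbf x-\mathbf v)=\Phi(\mathbf x-\mathbf v_S)+\Phi(\mathbf v_{\overline S})\ge\Phi(\mathbf x)+\varepsilon W(R)>\Phi(\mathbf x).\qquad■$$

**Proof of the upper bound and of recovery in Theorem 2.1.** For $f(w)=w^q$ we have $W(R)=(m/(c_WL))^{1-q/2}R^q$. Fix $\mu>\mu_q(c)$. Theorem 3.2 with a small $\varepsilon$ shows that, with high probability,
$$\|\mathbf v_S\|_2^q\le\mu^qs^{q/2-1}\|\mathbf v_{\overline S}\|_q^q+C\|A\mathbf v\|_2^q,\qquad\mathbf v\in\mathbb R^N,\ |S|\le s.\tag{19}$$
Since $\|\mathbf v_S\|_q\le s^{1/q-1/2}\|\mathbf v_S\|_2$, the supremum in the theorem is at most $\mu$.

If $c>c_S(q)$, we take $\mu<1$ and argue as in [8]. Let $\mathbf v=\mathbf x-\mathbf x^*$, and let $S$ index the $s$ largest entries of $\mathbf x$. Then $\|A\mathbf v\|_2\le2\vartheta$, and minimality gives $\|\mathbf v_{\overline S}\|_q^q\le\|\mathbf v_S\|_q^q+2\sigma_s(\mathbf x)_q^q$. With (19), this implies
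$$\|\mathbf v\|_q^q\le C'\big(\sigma_s(\mathbf x)_q^q+s^{1-q/2}\vartheta^q\big).$$
Next apply (19) to the $s$ largest entries of $\mathbf v$. The remaining entries have $\ell_2$-norm at most $s^{1/2-1/q}\|\mathbf v\|_q$, so (4) follows. Exact recovery is the case $\vartheta=\sigma_s(\mathbf x)_q=0$. ■

## 4 Construction of competing solutions

We now show that the thresholds cannot be lowered. Let $\mathbf a_1,\dots,\mathbf a_N$ be the columns of $A$, and let $J$ be a prescribed set of at least $N/2$ indices. Assumption (1) remains in force.

**Lemma 4.1** *Fix $0<\eta<1$. With high probability, $\|\mathbf a_j\|_2^2\le1+\eta$ for all $j$, and every unit vector $\mathbf e\in\mathbb R^m$ satisfies $\langle\mathbf e,\mathbf a_j\rangle\ge(1-\eta)\tau$ for some $j\in J$.*

**Proof.** The first statement follows from Chernoff's bound, as $\ln N=o(m)$.

Put $p_0=e^{-(1-\eta/2)L}$. For fixed $\mathbf e$ and large $N$, each column satisfies $\langle\mathbf e,\mathbf a_j\rangle\ge(1-\eta/2)\tau$ with probability at least $p_0$. At least $Np_0/4$ columns in $J$ do so, except with probability
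$$\exp(-Np_0/16)=\exp(-se^{\eta L/2}/16).$$
The unit sphere has a net of mesh $\sqrt{p_0}/10$ with $e^{O(mL)}=e^{O(sL^2)}$ points. So with high probability, this count holds at every point of the net.

With high probability we also have $\|A\|\le3\sqrt{N/m}$. Passing from a net point to a unit vector within the mesh then changes at most $9Np_0/100$ inner products by more than $1/\sqrt m$. Since $1/\sqrt m=o(\tau)$, a suitable column remains. ■

**Proposition 4.1** *Fix $\varepsilon>0$. With high probability, for every penalty $f$ and every $\mathbf y\in\mathbb R^m$, there is $\mathbf z$ supported on $J$ with*
$$A\mathbf z=\mathbf y,\qquad\Phi(\mathbf z)\le(1+\varepsilon)W(\|\mathbf y\|_2).$$

**Proof.** Assume the conclusion of Lemma 4.1, and start from $\mathbf z=0$ and $\mathbf r=\mathbf y$. While $\rho=\|\mathbf r\|_2$ is nonzero, repeat the following steps.

1. Choose $j\in J$ with $\langle\mathbf r,\mathbf a_j\rangle\ge(1-\eta)\tau\rho$.
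2. Choose $\xi\in[\eta,1]$ minimizing $f(\xi\tau\rho)/(\xi-\xi^2/2)$.
3. Add $w=\frac{1-\eta}{1+\eta}\,\xi\tau\rho$ to $z_j$, and subtract $w\,\mathbf a_j$ from $\mathbf r$.

Since $f(w)/w$ is nonincreasing, restricting $\xi$ to $[\eta,1]$ raises the infimum by a factor at most $1/(1-\eta/2)\le1+\eta$. Hence
$$f(w)\le(1+\eta)\,\tau^2(\xi-\xi^2/2)\,\psi(\rho).$$
With $\kappa=(1-\eta)^2/(1+\eta)$, the new residual norm $\rho'$ satisfies
$$\rho'^2\le\rho^2\big(1-2\kappa\tau^2(\xi-\xi^2/2)\big),\qquad\text{so}\qquad\rho-\rho'\ge\kappa\tau^2(\xi-\xi^2/2)\,\rho.$$
By the concavity of $W$,
$$f(w)\le\frac{1+\eta}\kappa\,W'(\rho)(\rho-\rho')\le\frac{1+\eta}\kappa\,\big(W(\rho)-W(\rho')\big).$$

The residuals decay geometrically, so the iterates converge to a solution of $A\mathbf z=\mathbf y$. A column may be selected more than once, but $f$ is subadditive and continuous. Thus $\Phi(\mathbf z)$ is at most the sum of the costs $f(w)$, whose bounds telescope. Taking $\eta$ small completes the proof. ■

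The pursuit therefore finds the value of the nonconvex problem on data that contain no planted vector.

**Corollary 4.1** *Fix a penalty $f$, and let $\mathbf y=\mathbf y_N\ne0$ be deterministic with $\|\mathbf y\|_2=O(\sqrt s)$. The optimal value of* (P$_f$), *divided by $W(\|\mathbf y\|_2)$, tends to one in probability.*

**Proof.** The upper bound is Proposition 4.1. For the lower bound, adjoin an independent Gaussian column $\mathbf a_0$, which changes $W$ by a factor $1+o(1)$. By rotational invariance, we may replace $\mathbf y$ by $\|\mathbf y\|_2\,\mathbf a_0/\|\mathbf a_0\|_2$. Every solution $\mathbf z$ then gives a null vector $(\|\mathbf y\|_2/\|\mathbf a_0\|_2,-\mathbf z)$ of the enlarged matrix. Apply (18) with $S=\{0\}$, noting that $\|\mathbf a_0\|_2\to1$. ■

**Proof of failure in Theorem 3.1.** Let $c<2\sigma$, and let $S$ be the support of $\mathbf x$. By (8) and (9), there are $\varepsilon>0$ and, for large $N$, a deterministic $\mathbf v$ with
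$$\Phi(\mathbf x)-\Phi(\mathbf x-\mathbf v)>(1+\varepsilon)^2W(\|\mathbf v\|_2).$$
This inequality survives the replacement of $\mathbf v$ by $\mathbf v_S$, so we take $\mathbf v$ supported on $S$. With high probability $\|A\mathbf v\|_2\le(1+\varepsilon)\|\mathbf v\|_2$. Proposition 4.1 then gives $\mathbf z$ supported on $\overline S$ with $A\mathbf z=A\mathbf v$ and $\Phi(\mathbf z)\le(1+\varepsilon)^2W(\|\mathbf v\|_2)$. The vector $\mathbf x-\mathbf v+\mathbf z$ has the same measurements as $\mathbf x$ and a smaller cost. ■

For Theorem 2.1 we also need a bad support. The next result shows that the factor $\lambda(c)$ is reached by a vector with equal nonzero entries.

**Proposition 4.2** *Fix $\varepsilon>0$. With high probability, there is a vector $\mathbf x$ with $s$ nonzero entries, all equal to $s^{-1/2}$ and located among the first $N/2$ indices, such that $\|A\mathbf x\|_2\le\sqrt{\lambda(c)}+\varepsilon$.*

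**Proof.** Among the first $N/2$ indices, form $s$ disjoint groups of size $n=\lfloor N/(2s)\rfloor$. Let $\mathcal X$ consist of the $n^s$ unit vectors having one entry $s^{-1/2}$ in each group. Fix $\lambda\in(\lambda(c),1)$, and let $Z$ count the $\mathbf x\in\mathcal X$ with $\|A\mathbf x\|_2^2\le\lambda$. Cramér's theorem gives
$$\mathbb EZ=n^se^{-mD(\lambda)/2+o(m)}.$$
Since $D(\lambda)<2/c$, we have $n^s\ge e^{mD(\lambda)/2}$ for large $N$.

Take $\mathbf x,\mathbf x'\in\mathcal X$ with $\langle\mathbf x,\mathbf x'\rangle=t$, and put $u=(1-t)/(1+t)$. We can write $A(\mathbf x\pm\mathbf x')=\sqrt{2(1\pm t)}\,\mathbf g_\pm$ with independent $\mathbf g_\pm\sim\mathcal N(0,I_m/m)$. If both vectors are counted by $Z$, then
$$\|\mathbf g_+\|_2^2+u\|\mathbf g_-\|_2^2\le(1+u)\lambda.$$
Chernoff's bound with parameter $\nu=1/\lambda-1$ shows that this has probability at most
$$\exp\Big(-\frac m2\big(\varphi_1(\nu)+\varphi_u(\nu)\big)\Big),\qquad\varphi_u(\nu):=\ln(1+u\nu)-\frac{u\nu}{1+\nu}.$$
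Here $\varphi_1(\nu)=D(\lambda)$. Both functions vanish at zero, and for $y>0$,
$$\frac{\varphi_u'(y)}{\varphi_1'(y)}=\frac{u(2-u+y)}{1+uy}\ge\frac{2u}{1+u}=1-t,$$
because $(2-u+y)(1+u)-2(1+uy)=(1-u)(u+y)\ge0$. The probability is therefore at most $e^{-m(2-t)D(\lambda)/2}$. Summing over $t=j/s$ gives
$$\mathbb EZ^2\le n^{2s}e^{-mD(\lambda)}\sum_{j=0}^s\binom sj\big(n^{-s}e^{mD(\lambda)/2}\big)^{j/s}\le2^se^{o(m)}(\mathbb EZ)^2.$$
As $s=o(m)$, we get $\mathbb P(Z>0)\ge e^{-o(m)}$.

The quantity $F=\min_{\mathbf x\in\mathcal X}\|A\mathbf x\|_2$ is a $1$-Lipschitz function of $A$ in the Frobenius norm. Gaussian concentration gives $\mathbb P(|F-\mathbb EF|\ge y)\le2e^{-my^2/2}$. The lower bound on $\mathbb P(F\le\sqrt\lambda)$ then forces $\mathbb EF\le\sqrt\lambda+o(1)$. A second use of concentration, with $\lambda$ close to $\lambda(c)$, finishes the proof. ■

**End of the proof of Theorem 2.1.** Take $\mathbf x$ from Proposition 4.2, with support $S$. Proposition 4.1, applied to the remaining half of the indices, gives $\mathbf z$ with $A\mathbf z=A\mathbf x$ and
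$$\|\mathbf z\|_q\le(1+\varepsilon)^{1/q}\Big(\frac m{c_WL}\Big)^{1/q-1/2}\big(\sqrt{\lambda(c)}+\varepsilon\big).$$
On the other hand $\|\mathbf x\|_q=s^{1/q-1/2}$. Given any $\mu<\mu_q(c)$, a small enough $\varepsilon$ thus ensures that the null vector $\mathbf v=\mathbf x-\mathbf z$ has $\|\mathbf v_S\|_q>\mu\|\mathbf v_{\overline S}\|_q$ with high probability. This establishes the limit. If $c<c_S(q)$, we may take $\mu=1$, and $\mathbf x$ is not a minimizer of (P$_q$). ■

## 5 Numerical values

The following rounded values come from (2) and (3).

| $q$ | 1 | 0.9 | 0.7 | 0.5 | 0.2 | 0.1 |
|---|---|---|---|---|---|---|
| $c_S(q)$: all sparse vectors | 5.44 | 3.16 | 1.66 | 0.966 | 0.338 | 0.169 |
| $c_W(q)$: one vector, equal magnitudes | 2 | 1.02 | 0.540 | 0.353 | 0.157 | 0.086 |

Both thresholds at $q=1/2$ are more than five times smaller than at $q=1$. Much of the gain comes as soon as convexity is given up. Indeed, (2) gives
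$$2-c_W(q)\sim4(1-q)\ln\frac1{1-q},\qquad q\to1,$$
so the threshold has infinite slope at $q=1$.

As an example of Theorem 3.1, take the capped penalty $f(w)=\min\{w,a\}$ with $0<a\le1/2$. Then $H(r)=\min\{r,2a\}$. If $\mathbf x$ has $s$ nonzero entries, all equal to $\pm1$, then
$$\Phi(\mathbf x)-\Phi(\mathbf x-\mathbf v)\le a\min\{\|\mathbf v\|_2^2,s\},$$
with equality at $\mathbf v=\mathbf x$. As $V$ is concave, this choice of $\mathbf v$ determines (8). The threshold is $c=2/h$, where $h$ is the larger root of $h=2+\ln(h/(4a^2))$. For $a=1/2$ it is about $0.636$.

These values are limits under (1). Recovering all $s$-sparse vectors always takes at least $2s$ measurements, so $c_S(q)$ can describe a finite problem only when $c_S(q)\ln(N/s)$ is well above $2$. Our theorems do not cover a fixed ratio $s/N$, nor an exponent $q$ that varies with $N$. They also concern global minimizers, and do not assert that the reweighted scheme of [8], or any efficient algorithm, recovers $\mathbf x$ down to these thresholds.
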